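\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\roman*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand\R{\mathbb{R}}
\newcommand\HH{\mathcal{H}}
\newcommand\MM{\mathcal{M}}
\newcommand\KK{\mathcal{K}}
\newcommand\LL{\mathcal{L}}
\newcommand\EE{\mathcal{E}}
\newcommand\SV{\mathcal{S}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\eps{\varepsilon}
\newcommand\tr{\operatorname{tr}}
\newcommand\wstar{\stackrel{\star}{\rightharpoonup}}
\newcommand\dual[2]{\langle #1,#2\rangle}

\title{Second-order conditions for discontinuous extremals:\\ the curvature of arbitrary convex integrands}
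\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove no-gap second-order conditions for discontinuous Pontryagin extremals of semilinear elliptic control problems. The dimension and the compact control set are arbitrary, and the control may enter nonlinearly. The main tool is a formula for the second derivative of the integral functional of an arbitrary convex function on $\R^m$. Under a transversality condition, this derivative is the pointwise one plus a term carried by the jump and Cantor parts of a BV function. Quadratic growth turns out to be equivalent to a Jacobi condition for an elliptic system with measure coefficients.
\end{abstract}

\noindent\textbf{MSC 2020:} 49K20, 49J52, 49K30, 26B30

\section{Introduction}

The subject of this paper is the optimal control problem
\begin{equation}\label{eq:P}
\begin{aligned}
&\text{Minimize} && \Phi(y,u):=\int_\Omega L(x,y,u)+g(u)\dd\lambda\\
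&\text{subject to} && -\Delta y=f(x,y,u)\ \text{in }\Omega,\quad y=0\ \text{on }\partial\Omega,\quad u(x)\in U,
\end{aligned}
\end{equation}
on a bounded domain $\Omega\subset\R^d$, $d\ge1$, with Lebesgue measure $\lambda$. The state has values in $\R^n$, the set $U$ is any compact metric space, and $g$ is lower semicontinuous. No convexity or differentiability with respect to $u$ is required. Optimal controls then typically jump. Our aim is a second variation whose non-negativity is necessary, and whose positivity is sufficient, for local optimality.

The starting point is the work of D.~and G.~Wachsmuth \cite{WW}. It covers a scalar control that enters the equation additively, for $d\le3$. Its central step is a second-order expansion of
\[
J(w)=\int_\Omega j(w)\dd\lambda,
\]
where $j=g^\star\colon\R\to\R$ is a $C^{1,1}$ function plus finitely many kinks. Each kink produces an integral over a level set of $w$.

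We determine this expansion for general convex $j\colon\R^m\to\R$. Suppose that $w$ is transversal to $j$ (Definition~\ref{def:trans}) and that the pointwise second derivative $j''(w(x);\cdot)$ exists a.e. Then $\bar u=\nabla j(w)$ has locally bounded variation, and
\begin{equation}\label{eq:formula}
J''(w;z)=\int_\Omega j''(w;z)\dd\lambda+\int_\Omega\frac{(\eta\cdot z)^2}{|Dw^\top\eta|}\dd|D^s\bar u| .
\end{equation}
Here $D^s\bar u=\eta\otimes\nu\,|D^s\bar u|$ is the singular part of the derivative of $\bar u$. Thus the curvature missed by the pointwise theory can be read off from $\bar u$ itself, and it need not live on hypersurfaces. For the integrands of \cite{WW}, transversality is the gradient condition imposed there. For semialgebraic $j$, the pointwise derivative always exists, and ordinary transversality of $w$ to finitely many manifolds suffices. We also settle the open question of \cite[Remark~3.9]{WW}, which asks whether twice epi-differentiability passes from $j$ to $J$: it does under transversality, and it does not in general.

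Because $j$ is arbitrary, \eqref{eq:formula} applies to the maximized Hamiltonian of \eqref{eq:P}. This gives an explicit second variation $\SV$ at a transversal extremal $(\bar y,\bar u)$. Under Assumptions~\ref{asm:data} and~\ref{asm:ext}, the inequality $\SV\ge0$ is necessary for local optimality, while
\[
\SV(\mu)>0\qquad\forall\mu\ne0
\]
is equivalent to
\[
c\,\EE(u)\le\Phi(y,u)-\Phi(\bar y,\bar u)\le C\,\EE(u)
\qquad\text{whenever }\|y-\bar y\|_{L^\infty}\le\eps .
\]
The functional $\EE$ is the Weierstrass excess, that is, the integrated defect in the maximum principle. In the setting of \cite{WW} it dominates $\|u-\bar u\|_{L^1}^2$. Being two-sided, the estimate is the optimal form of the integrand-dependent growth anticipated in \cite[Section~6]{WW}.

We now compare with earlier work. For ordinary differential equations, second-order conditions at extremals with finitely many discontinuities are classical, see \cite{MO,ASZ} and, for a recent contribution, \cite{AM}. The switching times serve there as finitely many additional variables.

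For elliptic equations with nonlinear dependence on the control, \cite{BBS} characterizes strong minimizers with quadratic growth in $L^2$. Such growth forces uniform quadratic growth of the Hamiltonian, which rules out switching between two maximizers.

Sufficient conditions for scalar bang-bang controls are given in \cite{Casas,CWW1}, for bilinear problems in \cite{CWW2}, and in quantitative form in \cite{FJ}. For certain linear and spectral problems, \cite{CMP} deduces growth in $L^1$ from coercivity of a shape Hessian.

No-gap conditions in the space of measures originate in \cite{CW} and were extended in \cite{WW}. The restriction on $d$ is removed for the bang-bang problem in \cite{W26} by passing to Bessel potential spaces. We too use a space of negative order, since the coupling of control and state in \eqref{eq:P} leads to a form that is unbounded on measures for $d\ge2$. We know of no earlier no-gap condition for switching extremals of \eqref{eq:P} beyond the scalar additive case.

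Second epi-derivatives of integral functionals on Lebesgue spaces are treated in \cite{Do,Levy}, where only the pointwise term occurs. The surface term for $j=|\cdot|$ was found in \cite{CM}.

The idea of expanding the pre-conjugate and then dualizing is taken from \cite{WW}. The expansion itself needs a different proof, since there is no switching surface to parametrize. We obtain it from the chain rule $\nabla^2j(w)Dw=D\bar u$, the monotonicity of $\partial j$, and Alberti's rank-one theorem \cite{Alberti}.

Section~\ref{sec:trans} introduces transversality. Section~\ref{sec:sod} contains the formula \eqref{eq:formula} and its dual, and Section~\ref{sec:nogap} treats \eqref{eq:P}. The principal results are Theorem~\ref{thm:formula} (curvature formula) and Theorem~\ref{thm:main} (no-gap conditions). Section~\ref{sec:app} specializes them.

\section{Transversality}\label{sec:trans}

Let $j\colon\R^m\to\R$ be convex. We write $j_\delta$ for its mollification with a non-negative kernel supported in $B_\delta(0)$. The spectral norm of a matrix is $\|\cdot\|$, so $\|M\|\le\tr M$ for symmetric positive semidefinite $M$. For functions of bounded variation we refer to \cite{AFP}.

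\begin{definition}[transversality]\label{def:trans}
A unit vector $\eta$ is a \emph{singular direction} of $j$ at $p$ if there are $p_k,\tilde p_k\to p$ and distinct $v_k\in\partial j(p_k)$, $\tilde v_k\in\partial j(\tilde p_k)$ with
\[
\frac{\tilde v_k-v_k}{|\tilde v_k-v_k|}\to\eta,
\qquad
\frac{|\tilde p_k-p_k|}{|\tilde v_k-v_k|}\to0 .
\]
Let $N_j(p)$ be the linear span of these directions. A $C^1$ map $w$ with values in $\R^m$ is \emph{transversal} to $j$ at $x\in\R^d$ if $Dw(x)^\top$ is injective on $N_j(w(x))$.
\end{definition}

Singular directions are defined locally and do not change when a $C^2$ function is added to $j$. The definition therefore extends to locally semiconvex functions. The space $N_j(p)$ plays the role of the normal space to the active manifold in \cite{Lewis}, but no such manifold has to exist. The next lemma says that $\partial j$ is nearly Lipschitz in the remaining directions.

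\begin{lemma}\label{lem:cone}
Let $P$ be the orthogonal projection onto $N_j(p)^\perp$. For each $\eps>0$ there are $\rho,C_\eps>0$ such that
\begin{equation}\label{eq:cone}
|P(\tilde v-v)|\le\eps|\tilde v-v|+C_\eps|\tilde a-a|
\end{equation}
for all $a,\tilde a\in B_{2\rho}(p)$, $v\in\partial j(a)$, $\tilde v\in\partial j(\tilde a)$. Moreover,
\begin{equation}\label{eq:cone2}
\|P\nabla^2j_\delta\|\le\eps\,\Delta j_\delta+C_\eps\qquad\text{on }B_\rho(p)\text{ for all }\delta<\rho .
\end{equation}
\end{lemma}
\begin{proof}
If \eqref{eq:cone} fails with $\rho=1/k$ and $C_\eps=k$ for every $k$, a subsequence yields a singular direction $\eta$ with $|P\eta|\ge\eps$. This is impossible.

The derivative of $\nabla j\in BV_{\rm loc}$ is a positive semidefinite matrix-valued measure. We apply \eqref{eq:cone} to the difference quotients of $\nabla j$ in a unit direction $b$ and pass to the limit. This gives
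\[
|P\partial_b\nabla j|\le\eps|\partial_b\nabla j|+C_\eps\le\eps\,\Delta j+C_\eps
\]
as measures on $B_{2\rho}(p)$. Mollification yields \eqref{eq:cone2}.
\end{proof}

\begin{example}\label{ex:trans}\leavevmode
\begin{enumerate}
\item By \eqref{eq:cone}, $N_j(p)=\{0\}$ if and only if $j$ is $C^{1,1}$ near $p$. For $m=1$, transversality thus requires $\nabla w(x)\ne0$ unless $j$ is $C^{1,1}$ near $w(x)$. For the integrands of \cite{WW} this is \cite[Assumption~4.12(i)]{WW}.
\item If $Dw(x)$ has rank $m$, then $w$ is transversal at $x$ to every $j$.
\item If $j$ is polyhedral, then $\partial j(a)\subset\partial j(p)$ for $a$ near $p$. Hence $N_j(p)$ is the span of $\partial j(p)-\partial j(p)$. For $j(p)=\max_ip_i$, transversality means that the gradients $\nabla w_i(x)$ of the maximal components are affinely independent.
\end{enumerate}
\end{example}

\begin{lemma}[chain rule]\label{lem:chain}
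Let $\sigma\in C^2(\R^l;\R^m)$. If $\sigma\circ w$ is transversal to $j$ at $x$, then $w$ is transversal to the locally semiconvex function $j\circ\sigma$ at $x$.
\end{lemma}
\begin{proof}
We have $\partial(j\circ\sigma)=D\sigma^\top\partial j(\sigma)$. Let $\hat\eta$ be a singular direction of $j\circ\sigma$ at $\xi=w(x)$, generated by points $\xi_k,\tilde\xi_k$. The corresponding difference of subgradients equals
\[
D\sigma(\xi_k)^\top(\tilde v_k-v_k)+O(|\tilde\xi_k-\xi_k|)
\]
with $v_k\in\partial j(\sigma(\xi_k))$ and $\tilde v_k\in\partial j(\sigma(\tilde\xi_k))$. Therefore $|\tilde\xi_k-\xi_k|=o(|\tilde v_k-v_k|)$, and a subsequence generates a singular direction $\eta$ of $j$ at $\sigma(\xi)$. The hypothesis gives $D\sigma(\xi)^\top\eta\ne0$, so $\hat\eta$ is a multiple of this vector. Hence $N_{j\circ\sigma}(\xi)\subset D\sigma(\xi)^\top N_j(\sigma(\xi))$, and $Dw(x)^\top$ is injective on the latter space.
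\end{proof}

Most integrands met in practice are \emph{definable} in an o-minimal structure over the real field; semialgebraic functions are the basic example. For them, Definition~\ref{def:trans} follows from transversality in the usual sense. This is a second-order relative of the projection formula in \cite{BDLS}. We use definable choice and $C^r$ cell decomposition, see \cite{vdD}.

\begin{theorem}\label{thm:tame}
Let $j$ be convex and definable, and let $r\ge1$. Then $\R^m$ is a finite disjoint union of $C^r$ submanifolds $S$ such that $N_j(p)\perp T_pS$ for all $p\in S$. A map that is transversal to these manifolds is transversal to $j$. In particular, if $w\in C^d(\Omega;\R^m)$, then for a.e.\ $a\in\R^m$ the map $w+a$ is transversal to $j$ at every point of $\Omega$.
\end{theorem}
\begin{proof}
Let $S$ be a definable $C^r$ cell of positive dimension. We claim that the definable set $S'=\{p\in S: N_j(p)\not\perp T_pS\}$ has smaller dimension than $S$. Given the claim, we decompose $S$ into cells compatible with $S'$, keep those of full dimension, and repeat with the others. Starting from $S=\R^m$, this produces the partition.

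Suppose that the claim fails. Then $S'$ has interior points in $S$. Along a suitable coordinate line of $S$ we find a definable $C^1$ curve $\gamma$ on a non-degenerate compact interval $I$, and $c>0$, such that each $\gamma(\tau)$ has a singular direction $\eta$ with $\eta\cdot\dot\gamma(\tau)>c$. Definable choice provides definable functions $p,\tilde p,v,\tilde v$ of $(\tau,s)\in I\times(0,1)$ with $v\in\partial j(p)$, $\tilde v\in\partial j(\tilde p)$ and
\[
|p-\gamma|+|\tilde p-\gamma|\le s,\qquad
|\tilde p-p|\le s|\tilde v-v|,\qquad
(\tilde v-v)\cdot\dot\gamma>c|\tilde v-v| .
\]
Define $\beta\ge0$ by $\beta^2=j(\tilde p)-j(p)-v\cdot(\tilde p-p)$. Convexity gives
\[
\beta^2\le(\tilde v-v)\cdot(\tilde p-p)\le s|\tilde v-v|^2 .
\]
For fixed $s$, all these functions are $C^1$ in $\tau$ outside a finite set. There the subgradient inequality implies $\partial_\tau j(p)=v\cdot\partial_\tau p$, and likewise for $\tilde p$. Thus
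\[
2\beta\,\partial_\tau\beta=(\tilde v-v)\cdot\partial_\tau\tilde p-\partial_\tau v\cdot(\tilde p-p).
\]
Division by $|\tilde v-v|$ leads to
\begin{equation}\label{eq:tame}
c\le|\partial_\tau(\tilde p-\gamma)|+s|\partial_\tau v|+2\sqrt s\,|\partial_\tau\beta| .
\end{equation}
A definable scalar function $F(\cdot,s)$ is piecewise monotone, with a number of pieces bounded independently of $s$. So $\int_I|\partial_\tau F|\dd\tau\le C\sup_I|F(\cdot,s)|$. As $v$ and $\tilde v$ are bounded, integration of \eqref{eq:tame} yields $c|I|\le Cs$. This is false for small $s$.

The second assertion holds because $\operatorname{im}Dw(x)+T_pS=\R^m$ means that $Dw(x)^\top$ is injective on $(T_pS)^\perp$. For the last one, take $r=d$ and apply Sard's theorem to $\Omega\times S\ni(x,p)\mapsto p-w(x)$ for each $S$ with $\dim S<m$.
\end{proof}

\section{Second-order derivatives of integral functionals}\label{sec:sod}

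In this section $\Omega\subset\R^d$ is open and bounded, $j\colon\R^m\to\R$ is convex, and $w\in C^1(\Omega;\R^m)$ is bounded.

A formal computation suggests the result. If $j$ is smooth, the Hessian $M=\nabla^2j(w)$ and $\bar u=\nabla j(w)$ satisfy $M\,Dw=D\bar u$. In general $M$ should be a measure. If its singular part has the form $\eta\otimes\eta\,\sigma$, the identity forces $|Dw^\top\eta|\,\sigma=|D^s\bar u|$, which is \eqref{eq:formula}. To turn this into a proof, we must bound $M$, show that its singular part has rank one, and identify its absolutely continuous part.

\subsection{Bounded variation}

Transversality allows us to recover $M$ from $M\,Dw$, up to a small and a bounded error.

\begin{lemma}\label{lem:matrix}
Let $w$ be transversal to $j$ at $x_0$. There is $B\in\R^{d\times m}$ with the following property. For each $\eps>0$ there are $\rho,C_\eps>0$ such that $M=\nabla^2j_\delta(w(x)+a)$ satisfies
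\begin{equation}\label{eq:matrix}
\|M-M\,Dw(x)B\|\le\eps\tr M+C_\eps
\qquad\text{whenever }|x-x_0|,\,|a|,\,\delta<\rho .
\end{equation}
\end{lemma}
\begin{proof}
Set $A=Dw(x_0)$ and let $P$ project onto $N_j(w(x_0))^\perp$. By transversality, $(I-P)A$ maps onto $N_j(w(x_0))$. Choose $B$ with $(I-P)AB=I-P$. Then $I-AB=P(I-AB)$ and
\[
M-M\,Dw(x)B=MP(I-AB)+M(A-Dw(x))B .
\]
Now use \eqref{eq:cone2}, the symmetry of $M$, and the continuity of $Dw$.
\end{proof}

\begin{lemma}\label{lem:bv}
Let $w$ be transversal to $j$ on a compact set $K\subset\Omega$. There is an open set $O\supset K$ such that $j$ is differentiable at $w(x)$ for a.e.\ $x\in O$, and $\bar u:=\nabla j(w)\in BV_{\rm loc}(O;\R^m)$. Further, there are $\rho,C>0$ with
\begin{equation}\label{eq:trace}
\int\zeta\,\Delta j_\delta(w+a)\dd\lambda+\int\zeta\dd|D\bar u|\le C\|\zeta\|_{W^{1,1}}
\end{equation}
for all $0\le\zeta\in C_c(O)\cap W^{1,1}(O)$ and $|a|,\delta<\rho$.
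\end{lemma}
\begin{proof}
Take the trace in \eqref{eq:matrix} with $\eps=1/(2m)$. Near each $x_0\in K$ this gives
\[
\Delta j_\delta(w+a)\le2\operatorname{div}\bigl(B\nabla j_\delta(w+a)\bigr)+C .
\]
The vector field on the right is bounded uniformly in $a$ and $\delta$. A partition of unity and integration by parts bound the first term in \eqref{eq:trace}.

Let $b$ be a coordinate vector and $0<t<\rho$. We use this bound with $a=sb$, integrate it against $(t-|s|)_+\dd s$, and let $\delta\to0$. The result is
\[
\int\zeta\,\bigl(j(w+tb)+j(w-tb)-2j(w)\bigr)\dd\lambda\le Ct^2\|\zeta\|_{W^{1,1}} .
\]
The bracket is at least $t(j'(w;b)+j'(w;-b))\ge0$. Hence the partial derivatives of $j$ exist at $w(x)$ for a.e.\ $x\in O$, and by convexity $j$ is differentiable there.

It follows that $\nabla j_\delta(w)\to\bar u$ boundedly a.e. Since $|D[\nabla j_\delta(w)]|\le C\Delta j_\delta(w)$, lower semicontinuity of the variation completes the proof.
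\end{proof}

\subsection{A pointwise descent lemma}

Wherever $\bar u(x)$ exists, we set
\[
e(x,a):=j(w(x)+a)-j(w(x))-\bar u(x)\cdot a\ge0,
\qquad
q_t(x,z):=\frac{e(x,tz)}{t^2/2}.
\]
The next estimate trades a perturbation of the value $w(x)$ for a perturbation of the point $x$.

\begin{lemma}\label{lem:pointwise}
Let $K$ be as in Lemma~\ref{lem:bv}. There are $r_0,C>0$ and a radial, compactly supported $0\le k\in L^1(\R^d)$ such that, with $k_r=r^{-d}k(\cdot/r)$ and for each $r\in(0,r_0]$,
\begin{equation}\label{eq:pointwise}
\sup_{|a|\le r}e(x,a)\le r^2\vartheta_r(x)\quad\text{for a.e.\ }x\in K,
\qquad\vartheta_r:=C+k_r*|D\bar u| .
\end{equation}
Here $r_0$ is so small that the convolutions involve only a fixed compact subset of $O$.
\end{lemma}
\begin{proof}
By compactness it suffices to argue near one point $x_0\in K$. Let $A=Dw(x_0)$, and choose $c\in(0,1]$ with $|A^\top\eta|\ge2c|\eta|$ on $N_j(w(x_0))$. Take $x$ near $x_0$, a small radius $R$, a vector $|a|\le cR/8$, and $v\in\partial j(w(x)+a)$. Put $b=v-\bar u(x)$. We claim that
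\begin{equation}\label{eq:osc}
|b|\le CR+\frac{C}{R^d}\int_{B_R(x)}|\bar u(x')-\bar u(x)|\dd\lambda(x') .
\end{equation}

From \eqref{eq:cone} with small $\eps$ we get $|A^\top b|\ge\frac32c|b|-C|a|$. So either $|b|\le CR$, and we are done, or $|A^\top b|\ge c|b|>0$. In the second case, consider the points $x'\in B_R(x)$ with
\[
A^\top b\cdot(x'-x)\ge\tfrac R2|A^\top b| .
\]
They fill a fixed fraction of the ball. We may assume $\|Dw-A\|\le c/8$ on $B_R(x)$. Then $\omega:=w(x')-w(x)-a$ satisfies $b\cdot\omega\ge cR|b|/4$ and $|\omega|\le CR$. Monotonicity of $\partial j$ gives $(\bar u(x')-v)\cdot\omega\ge0$, whence
\[
\tfrac{c}{4}R|b|\le b\cdot\omega\le(\bar u(x')-\bar u(x))\cdot\omega\le CR|\bar u(x')-\bar u(x)| .
\]
Averaging over these $x'$ proves \eqref{eq:osc}.

By the usual potential estimate, the last term in \eqref{eq:osc} is at most $C\int_{B_R(x)}|x-x'|^{1-d}\dd|D\bar u|(x')$ for a.e.\ $x$. Since $e(x,a)\le b\cdot a$, the lemma follows with $R=8r/c$ and a multiple $k$ of $|x|^{1-d}\chi_{B_{8/c}(0)}$.
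\end{proof}

\begin{lemma}\label{lem:descent}
Let $K$ and $r_0$ be as above, and let the measurable function $z\colon\R^d\to\R^m$ vanish outside $K$. Then
\[
\int_{K\cap\{|z|\le r_0\}}e(x,z(x))\dd\lambda\le C\min\bigl\{\|z\|_{L^\infty}^2,\ \|z\|_{L^2}\|z\|_{H^1}\bigr\}.
\]
\end{lemma}
\begin{proof}
The first bound holds because $\vartheta_r$ is bounded in $L^1(K)$. For the second, let $z\in H^1$ and put
\[
r_i=2^{-i}r_0,\qquad \zeta_i=\min\{(|z|-r_{i+2})_+,\,r_{i+2}\},\qquad i\ge0 .
\]
On $\{r_{i+1}<|z|\le r_i\}$ we have $e(x,z)\le4r_i\zeta_i\vartheta_{r_i}$. Applying \eqref{eq:trace} to $k_{r_i}*\zeta_i$ gives $\int\zeta_i\vartheta_{r_i}\dd\lambda\le C\|\zeta_i\|_{W^{1,1}}$. It remains to sum over $i$, using $\sum_ir_i|\nabla\zeta_i|\le4|z||Dz|$ and $\sum_ir_i\zeta_i\le6|z|^2$.
\end{proof}

\subsection{The curvature formula}

\begin{assumption}\label{asm:w}\leavevmode
\begin{enumerate}
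\item The map $w$ is transversal to $j$ at every point of $\Omega$.
\item For a.e.\ $x$, the functions $q_t(x,\cdot)$ converge as $t\searrow0$, either pointwise in $[0,\infty]$ or epigraphically. The limit is denoted by $j''(w(x);\cdot)$.
\end{enumerate}
\end{assumption}

Part (ii) holds if $j$ is twice epi-differentiable. It holds if $j$ is definable, because $t\mapsto q_t(x,z)$ is then monotone for small $t$. By Alexandrov's theorem, it also holds for every $j$ on the set where $Dw$ has rank $m$.

Alberti's theorem \cite{Alberti} states that the singular part of the derivative of a BV function has a density of rank one with respect to its variation. By Lemma~\ref{lem:bv} we may therefore write $D^s\bar u=\eta\otimes\nu\,|D^s\bar u|$ with Borel unit vector fields $\eta\in\R^m$ and $\nu\in\R^d$.

\begin{theorem}[curvature formula]\label{thm:formula}
Under Assumption~\ref{asm:w}, we have $Dw^\top\eta=|Dw^\top\eta|\,\nu\ne0$ at $|D^s\bar u|$-a.e.\ point. With $J''(w;\cdot)$ defined by \eqref{eq:formula},
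\begin{equation}\label{eq:limit}
\lim_{t\searrow0}\frac{J(w+tz)-J(w)-t\int_\Omega\bar u\cdot z\dd\lambda}{t^2/2}=J''(w;z)<\infty
\qquad\forall z\in C_c(\Omega;\R^m).
\end{equation}
Moreover, $J$ is twice epi-differentiable at $w$ in the norm topology of $C_0(\Omega;\R^m)$. That is, for $z\in C_0(\Omega;\R^m)$ and $t_k\searrow0$,
\[
\liminf_{k\to\infty}\int_\Omega q_{t_k}(x,z_k)\dd\lambda\ge J''(w;z)
\]
for all $z_k\to z$, and the integrals converge to $J''(w;z)\in[0,\infty]$ for some $z_k\to z$.
\end{theorem}
\begin{proof}
By \eqref{eq:pointwise} and Fatou's lemma, for a.e.\ $x$ the limit $j''(w(x);\cdot)$ is finite at the coordinate vectors and their negatives. Being convex and positively $2$-homogeneous, it is finite everywhere. Both kinds of convergence in Assumption~\ref{asm:w}(ii) are then locally uniform, see \cite[Theorem~7.17 and Corollary~7.18]{RW}.

We first show that, for each constant vector $|z|\le1$,
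\begin{equation}\label{eq:weak}
q_t(\cdot,z)\lambda\ \wstar\ j''(w;z)\lambda+z^\top\KK z
\quad\text{locally in }\Omega,
\qquad
\KK:=\frac{\eta\otimes\eta}{|Dw^\top\eta|}|D^s\bar u| .
\end{equation}

\emph{Step 1: the singular part.}
Given $t_k\searrow0$, set
\[
U_k=2\int_0^1(1-s)\nabla j_{\delta_k}(w+st_kz)\dd s,
\qquad
M_k=2\int_0^1(1-s)\nabla^2j_{\delta_k}(w+st_kz)\dd s .
\]
By Taylor's formula, $z^\top M_kz-q_{t_k}(\cdot,z)\to0$ in $L^1$ if $\delta_k\to0$ fast enough. Upper semicontinuity of $\partial j$ gives $U_k\to\bar u$ boundedly a.e. By \eqref{eq:trace}, a subsequence of $M_k\lambda$ converges locally weakly-$\star$ to a positive semidefinite matrix-valued measure $M$. From $DU_k=M_kDw$ we obtain $D\bar u=M\,Dw$.

Write the singular part of $M$ as $S\sigma$, where $\sigma\ge0$ and $S$ is symmetric and positive semidefinite with $\tr S=1$. Then
\begin{equation}\label{eq:chain}
D^s\bar u=S\,Dw\,\sigma .
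\end{equation}
Let $x_0\in\operatorname{supp}\sigma$ be a Lebesgue point of $S$ with respect to $\sigma$, and take $B$ from Lemma~\ref{lem:matrix}. For each $\eps>0$, inequality \eqref{eq:matrix} holds for $M_k$ on a ball around $x_0$ once $k$ is large. We pass to the limit and take singular parts. This removes $C_\eps$ and leaves $\|S-S\,Dw\,B\|\le\eps$ $\sigma$-a.e.\ on that ball. Consequently,
\[
S(x_0)=S(x_0)Dw(x_0)B .
\]
So $S$ and $S\,Dw$ have the same, non-zero rank $\sigma$-a.e. By \eqref{eq:chain}, $\sigma$ and $|D^s\bar u|$ have the same null sets, and by Alberti's theorem the rank is one. Hence $S=\eta\otimes\eta$, and \eqref{eq:chain} reads $\nu|D^s\bar u|=Dw^\top\eta\,\sigma$. This proves the first assertion of the theorem and $S\sigma=\KK$.

\emph{Step 2: the absolutely continuous part.}
Fatou's lemma gives $z^\top Mz\ge j''(w;z)\lambda$. For the converse, fix a compact $K\subset\Omega$ and split $\vartheta_t=\vartheta_t^a+k_t*|D^s\bar u|$. The functions $\vartheta^a_t$ converge in $L^1(K)$ as $t\searrow0$. By \eqref{eq:pointwise},
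\[
q_t(\cdot,z)\le\min\{q_t(\cdot,z),2\vartheta_t^a\}+2k_t*|D^s\bar u|\qquad\text{a.e.\ on }K .
\]
Along $t_k$, the minimum is equi-integrable and its pointwise upper limit is at most $j''(w;z)$. Thus
\[
z^\top Mz\le j''(w;z)\lambda+2\|k\|_{L^1}|D^s\bar u|
\]
in the interior of $K$. The absolutely continuous part of $z^\top Mz$ is therefore $j''(w;z)\lambda$. The limit does not depend on the subsequence, and \eqref{eq:weak} follows.

\emph{Step 3: variable directions.}
By scaling, it suffices to prove \eqref{eq:limit} for $\|z\|_{L^\infty}\le1$. Let $K\subset\Omega$ be a compact neighborhood of the support of $z$. The convex function $q_t(x,\cdot)$ lies between $0$ and $8\vartheta_{2t}(x)$ on the ball of radius $2$. So it is Lipschitz on the unit ball with constant $8\vartheta_{2t}(x)$, and these constants are bounded in $L^1(K)$. We freeze $z$ on the members of a fine continuous partition of unity and apply \eqref{eq:weak}. The error tends to zero with the mesh size, uniformly in $t$. This yields \eqref{eq:limit}.

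Finally, let $z_k\to z$ in $C_0$, and let $0\le\zeta_l\nearrow1$ be cut-off functions in $C_c(\Omega)$. Convexity gives $q_t(x,z_k)\ge q_t(x,\zeta_lz_k)$. By \eqref{eq:limit} and the Lipschitz bound, the lower limit in the theorem is at least $J''(w;\zeta_lz)$, which increases to $J''(w;z)$. A recovery sequence is $z_k=\zeta_{l_k}z$ with $l_k\to\infty$ sufficiently slowly.
\end{proof}

The jump set $\Sigma$ of $\bar u$, with jump $[\bar u]=\bar u^+-\bar u^-$, contributes
\begin{equation}\label{eq:jump}
\int_\Sigma\frac{([\bar u]\cdot z)^2}{|Dw^\top[\bar u]|}\dd\HH^{d-1}
\end{equation}
to \eqref{eq:formula}. A kink $a_i|\cdot-b_i|$ has $|[\bar u]|=2a_i$, and we recover \cite[Theorem~3.12]{WW}. At the other extreme, let $j'$ be the Cantor function and $w(x)=x_1$. Then the pointwise term and \eqref{eq:jump} both vanish, and all curvature is carried by the Cantor part of $D\bar u$.

Without transversality the theorem fails, even for integrands of class $C^1$. This gives the negative half of the answer to \cite[Remark~3.9]{WW}.

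\begin{example}\label{ex:counter}
Take $\Omega=(-1,1)$ and $w(x)=x^2$. Let $j(p)=0$ for $p\ge0$ and
\[
j(p)=|p|^{3/2}(1+\eps\sin\log|p|)\qquad\text{for }p<0 .
\]
For small $\eps\ge0$, this function is convex and $C^1$. It is smooth away from $0$. At $0$ it is twice epi-differentiable, with the indicator function of $[0,\infty)$ as second epi-derivative. We have $\bar u=0$.

Let $z_k\to z$ uniformly with $z(0)=-1$. The substitution $x=\sqrt{t_k}\,s$ gives
\[
\frac12\int_\Omega q_{t_k}(x,z_k)\dd\lambda
=\mathrm B(\tfrac12,\tfrac52)+\eps\operatorname{Im}\bigl(t_k^{\,\mathrm i}\,\mathrm B(\tfrac12,\tfrac52+\mathrm i)\bigr)+o(1),
\]
where $\mathrm B$ is the Beta function. Both of its values are non-zero. For $\eps>0$ the right-hand side oscillates with $\log t_k$, whatever the choice of $z_k$. Hence $J$ is not twice epi-differentiable. For $\eps=0$ the limit exists and is positive, whereas \eqref{eq:formula} would give zero.
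\end{example}

\subsection{Second subderivatives over measures}

To dualize, we use a version of the familiar continuity of conjugation. We include the short proof.

\begin{lemma}\label{lem:dual}
Let $Y$ be a separable Banach space, and let $I_k\colon Y\to[0,\infty)$ be convex and continuous with $I_k(0)=0$. Assume that $\limsup_k\sup_{\|z\|\le R}I_k(z)<\infty$ for all $R$, and that $I_k$ converges on a dense set. Then $I_k$ converges pointwise to a continuous convex function $I$. We have $\liminf_kI_k^\star(\mu_k)\ge I^\star(\mu)$ whenever $\mu_k\wstar\mu$. For each $\mu\in Y^\star$ there are $\mu_k\wstar\mu$ with $I_k^\star(\mu_k)\to I^\star(\mu)$.
\end{lemma}
\begin{proof}
The $I_k$ are eventually equi-Lipschitz on each ball, so they converge uniformly on compact sets. The lower bound follows from $I_k^\star(\mu_k)\ge\dual{\mu_k}{z}-I_k(z)$.

For the last claim we may assume $I^\star(\mu)<\infty$. Let $Y_l$ be increasing finite-dimensional subspaces with dense union. The function $I-\mu+\frac1l\|\cdot\|$ is coercive. So for fixed $l$ and large $k$, the convex function $I_k-\mu+\frac1l\|\cdot\|$ has a minimizer $z_k$ over $Y_l$, and these minimizers are bounded. The sum rule gives $\mu_{k,l}\in\partial I_k(z_k)$ with $\|(\mu_{k,l}-\mu)|_{Y_l}\|\le1/l$ and $\dual{\mu_{k,l}}{z_k}\le\dual{\mu}{z_k}$. Thus, for large $k$,
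\[
I_k^\star(\mu_{k,l})\le\dual{\mu}{z_k}-I_k(z_k)\le I^\star(\mu)+1/l .
\]
Take $\mu_k=\mu_{k,l_k}$ with $l_k\to\infty$ slowly. This sequence is bounded, since $\|\mu_k\|\le I_k^\star(\mu_k)+\sup_{\|z\|\le1}I_k(z)$. Hence $\mu_k\wstar\mu$.
\end{proof}

We also need Rockafellar's conjugation formula, see \cite[Corollary~4A]{Rock} and \cite[Theorem~3.1]{WW}. Let $\sigma$ be a finite Borel measure on $\Omega$, and let $\iota$ be a convex Carath\'eodory function with $\iota(\cdot,z)\in L^1(\sigma)$ for all $z\in\R^m$. Then the conjugate of $z\mapsto\int\iota(x,z(x))\dd\sigma$ on $C_0(\Omega;\R^m)$ equals $\int\iota^\star(x,\mathrm d\mu/\mathrm d\sigma)\dd\sigma$ if $\mu\ll\sigma$, and $+\infty$ otherwise.

In the rest of this section, let $g=j^\star$ and $G(u)=\int_\Omega g(u)\dd\lambda$. We extend $G$ by $+\infty$ from $L^1$ to $\MM(\Omega;\R^m)=C_0(\Omega;\R^m)^\star$. The second subderivative $G''(\bar u,w;\mu)$ is the infimum of
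\begin{equation}\label{eq:Gquot}
\liminf_{k\to\infty}\frac{G(\bar u+t_k\mu_k)-G(\bar u)-t_k\dual{\mu_k}{w}}{t_k^2/2}
\end{equation}
over all $t_k\searrow0$ and $\mu_k\wstar\mu$. Its pointwise counterpart is $\frac12g''(\bar u,w;\cdot):=(\frac12j''(w;\cdot))^\star$. To control the behavior near $\partial\Omega$, we require
\begin{equation}\label{eq:D}
\int_\Omega e(x,z)\dd\lambda\le C\|z\|_{L^\infty}^2\qquad\text{for all small }z\in C_0(\Omega;\R^m).
\end{equation}
By Lemma~\ref{lem:descent}, this is automatic if $w$ is $C^1$ near $\bar\Omega$ and transversal on $\bar\Omega$. It also holds under the assumptions of \cite{WW}, by \cite[Lemma~3.21]{WW}.

\begin{theorem}\label{thm:G}
Let Assumption~\ref{asm:w} and \eqref{eq:D} hold. If $\mu\in\MM(\Omega;\R^m)$ has the form $\mu=v\lambda+\theta\eta|D^s\bar u|$ with scalar $\theta$, then
\begin{equation}\label{eq:G}
G''(\bar u,w;\mu)=\int_\Omega g''(\bar u,w;v)\dd\lambda+\int_\Omega|Dw^\top\eta|\,\theta^2\dd|D^s\bar u| .
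\end{equation}
For all other $\mu$ we have $G''(\bar u,w;\mu)=+\infty$. For every $t_k\searrow0$, the quotients in \eqref{eq:Gquot} converge to $G''(\bar u,w;\mu)$ along some $\mu_k\wstar\mu$.
\end{theorem}
\begin{proof}
Set $I_k(z)=\frac12\int_\Omega q_{t_k}(x,z)\dd\lambda$ on $C_0(\Omega;\R^m)$. By the conjugation formula, $2I_k^\star(\mu_k)$ is the quotient in \eqref{eq:Gquot}. From \eqref{eq:D} and \eqref{eq:limit} we see that $\tr\KK$ is finite and that $j''(w;z)$ is integrable for constant $z$. Hence $J''(w;\cdot)$ is continuous on $C_0$, and Lemma~\ref{lem:dual} applies with $I=\frac12J''(w;\cdot)$.

It remains to compute $I^\star$, for which we take $\sigma=\lambda+\tr\KK$. The conjugate of $z\mapsto\frac12(\eta\cdot z)^2$ equals $\frac12s^2$ at $s\eta$ and $+\infty$ off the line $\R\eta$. The substitution $s=|Dw^\top\eta|\theta$ gives \eqref{eq:G}.
\end{proof}

The density $\theta$ can be viewed as the normal velocity of the singular set of $\bar u$. Theorem~\ref{thm:G} contains the formula of \cite[Theorem~4.13]{WW} and does not need \cite[Assumption~4.11(iv)]{WW}. The recovery sequences constructed there also have convergent norms; we neither claim nor use this.

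\begin{corollary}\label{cor:composite}
In the situation of Theorem~\ref{thm:G}, let $F$ have the second-order expansion of \cite[Assumption~2.1]{WW} at $\bar u$ in $\MM(\Omega;\R^m)$. Assume that $F'(\bar u)=-w$ and that $\mu\mapsto F''(\bar u)\mu^2$ is sequentially weak-$\star$ continuous. Then $F+G$ grows quadratically in $L^1$ near $\bar u$ if and only if $F''(\bar u)\mu^2+G''(\bar u,w;\mu)>0$ for all $\mu\ne0$, with $G''$ given by Theorem~\ref{thm:G}.
\end{corollary}
\begin{proof}
The Fenchel--Young inequality and \eqref{eq:D} give $G(u)-G(\bar u)-\dual{u-\bar u}{w}\ge c\|u-\bar u\|_{L^1}^2$ near $\bar u$. Under this inequality, the equivalence is \cite[Theorem~2.10 and Lemma~2.12]{WW}.
\end{proof}

\section{No-gap second-order conditions}\label{sec:nogap}

We return to \eqref{eq:P}. It is not covered by Corollary~\ref{cor:composite}, because $U$ has no linear structure and control and state are coupled.

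\begin{assumption}[standing assumptions on the data]\label{asm:data}\leavevmode
\begin{enumerate}
\item $\Omega\subset\R^d$ is a bounded $C^{1,1}$ domain, $U$ is a compact metric space, and $g\colon U\to(-\infty,\infty]$ is proper and lower semicontinuous.
\item We have $f=f_0(x,y)+f_1(x,y,u)\in\R^n$ and $L=L_0(x,y)+L_1(x,y,u)\in\R$.
\item $f_0$ and $L_0$ are measurable in $x$ and $C^2$ in $y$. Their $y$-derivatives of order $0,1,2$ are bounded for $x\in\Omega$ and bounded $y$.
\item $f_1$ and $L_1$ are $C^2$ in $(x,y)$. Their derivatives of order $0,1,2$ are continuous on $\R^d\times\R^n\times U$.
\end{enumerate}
\end{assumption}

A \emph{control} is a measurable $u\colon\Omega\to U$ with $g(u)\in L^1$. A pair $(y,u)$ is \emph{feasible} if $y\in H_0^1\cap L^\infty$ solves the state equation. For $\xi=(x,y,\varphi)\in\R^{d+2n}$ we define
\[
H(\xi,u)=\varphi\cdot f-L-g,\qquad
H_1(\xi,u)=\varphi\cdot f_1-L_1-g,\qquad
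h(\xi)=\max_{u\in U}H_1(\xi,u).
\]
The difference $H-H_1$ does not depend on $u$, and $h$ is locally semiconvex.

We fix an \emph{extremal}. This is a feasible pair $(\bar y,\bar u)$ together with $\bar\varphi\in H_0^1(\Omega;\R^n)$ such that $\bar w(x):=(x,\bar y(x),\bar\varphi(x))$ satisfies Pontryagin's principle
\[
-\Delta\bar\varphi=H_y(\bar w,\bar u),\qquad H_1(\bar w,\bar u)=h(\bar w)\quad\text{a.e.}
\]
Elliptic regularity gives $\bar y,\bar\varphi\in W^{2,p}$ for all $p<\infty$, so $\bar w$ has a $C^1$ extension to $\R^d$. A bar, as in $\bar f_y$, indicates evaluation along the extremal.

\begin{assumption}[standing assumptions on the extremal]\label{asm:ext}\leavevmode
\begin{enumerate}
\item $\bar w$ is transversal to $h$ at every point of $\bar\Omega$.
\item The second-order quotients of $h$ at $\bar w(x)$ converge for a.e.\ $x$, as in Assumption~\ref{asm:w}(ii).
\item For a.e.\ $x$, the point $\bar u(x)$ is the only maximizer of $H_1(\bar w(x),\cdot)$.
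\item The operator $\LL:=-\Delta-\bar f_y\colon H_0^1\to H^{-1}$ is injective, and hence invertible.
\end{enumerate}
\end{assumption}

The essential hypothesis is (i). Condition (ii) holds if $U$, $f_1$, $L_1$ and $g$ are definable. Condition (iii) follows from (i) if $f(x,y,\cdot)$ is injective, since $h$ is differentiable at $\bar w(x)$ a.e. Condition (iv) holds for monotone state equations.

\subsection{The Weierstrass excess}

We set
\begin{align*}
E(x,u)&:=H(\bar w(x),\bar u(x))-H(\bar w(x),u)\ge0,\\
\phi(x,u)&:=(H_y,H_\varphi)(\bar w(x),u)-(H_y,H_\varphi)(\bar w(x),\bar u(x))\in\R^n\times\R^n .
\end{align*}
For a control $u$, let $\EE(u)=\int_\Omega E(x,u(x))\dd\lambda$ and $\phi_u=(\phi_u^1,\phi_u^2)=\phi(\cdot,u(\cdot))$. The bounded function $\phi_u$ replaces the difference $u-\bar u$. For a.e.\ $x$, the function $E(x,\cdot)$ is lower semicontinuous on the compact set $U$ and vanishes only at $\bar u(x)$. Therefore
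\begin{equation}\label{eq:inmeasure}
\EE(u_k)\to0\quad\Longrightarrow\quad u_k\to\bar u\text{ in measure.}
\end{equation}

For large $\kappa$, the function $h+\frac\kappa2|\cdot|^2$ agrees, on a ball containing $\bar w(\bar\Omega)$, with a convex function $j$ on $\R^{d+2n}$. We apply Section~\ref{sec:sod} to $j$ and $\bar w$. Thanks to the extension of $\bar w$, Lemmas~\ref{lem:bv}--\ref{lem:descent} are available with $K=\bar\Omega$. In particular,
\[
\bar p:=\nabla h(\bar w)=\nabla_\xi H_1(\bar w,\bar u)\in BV(\Omega;\R^{d+2n}),
\qquad D^s\bar p=\eta\otimes\nu\,|D^s\bar p| .
\]
Let $Y=H_0^1(\Omega;\R^{2n})$. Inequality \eqref{eq:trace} with $\zeta=|z|^2$ shows that the identity on $C_c^\infty$ extends to a bounded trace operator $Y\to L^2(\lambda+|D\bar p|)$. For $z\in Y$ we write $\hat z=(0,z)\in\R^{d+2n}$ and define
\begin{equation}\label{eq:Q}
Q(z):=\int_\Omega h''(\bar w;\hat z)-\nabla_\xi^2H_1(\bar w,\bar u)[\hat z,\hat z]\dd\lambda
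+\int_\Omega\frac{(\eta\cdot\hat z)^2}{|D\bar w^\top\eta|}\dd|D^s\bar p| .
\end{equation}
The role of $G''$ is taken by
\[
\Gamma(\mu):=\sup_{z\in Y}\bigl(2\dual{\mu}{z}-Q(z)\bigr),\qquad\mu=(\mu^1,\mu^2)\in Y^\star .
\]
We connect these objects with $\EE$ through
\[
e_0(x,z):=\max_{u\in U}\bigl(z\cdot\phi(x,u)-E(x,u)\bigr),
\qquad
I_t(z):=\frac1{t^2}\int_\Omega e_0(x,tz(x))\dd\lambda .
\]

\begin{lemma}\label{lem:It}
The functionals $I_t$ and $Q$ are convex and continuous on $Y$. For all $z\in Y$ and $t>0$,
\begin{equation}\label{eq:It}
0\le I_t(z)\le C\min\bigl\{\|z\|_{L^\infty}^2,\ \|z\|_{L^2}\|z\|_{H^1}\bigr\},
\end{equation}
and $I_t(z)\to\frac12Q(z)$ as $t\searrow0$.
\end{lemma}
\begin{proof}
Clearly $e_0(x,\cdot)$ is convex and $0\le e_0(x,z)\le C|z|$. Taylor's formula for $H_1(\cdot,u)$ holds uniformly in $u$. As $z\to0$ in $\R^{2n}$, it gives
\[
h(\bar w+\hat z)-h(\bar w)-\bar p\cdot\hat z
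=\max_{u\in U}\Bigl(z\cdot\phi(x,u)-E(x,u)+\tfrac12\nabla_\xi^2H_1(\bar w,u)[\hat z,\hat z]\Bigr)+o(|z|^2).
\]
The left-hand side therefore differs from $e_0(x,z)$ by at most $C|z|^2$. We obtain \eqref{eq:It} by using Lemma~\ref{lem:descent} where $t|z|\le r_0$, and the linear bound on $e_0$ elsewhere.

For a.e.\ $x$, the maximizers above and those defining $e_0(x,z)$ tend to $\bar u(x)$ as $z\to0$. So the difference just considered equals $\frac12\nabla_\xi^2H_1(\bar w,\bar u)[\hat z,\hat z]+o(|z|^2)$. Theorem~\ref{thm:formula} and dominated convergence now yield $I_t(z)\to\frac12Q(z)$ for $z\in C_c^\infty$.

The same argument shows that the first integrand in \eqref{eq:Q} is the limit of $2t^{-2}e_0(x,tz)$, so it is convex and non-negative. By \eqref{eq:pointwise} and \eqref{eq:weak}, $Q(z)\le C\int_\Omega|z|^2\dd(\lambda+|D\bar p|)$. Thus $Q$ is convex and continuous on $Y$. By \eqref{eq:It}, the convergence extends to all of $Y$.
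\end{proof}

\begin{lemma}\label{lem:excess}\leavevmode
\begin{enumerate}
\item For all controls $u$, all $\mu$ with $\Gamma(\mu)<\infty$, and all $z\in Y$,
\begin{gather*}
\|\phi_u\|_{L^1}^2\le C\EE(u),\qquad
\dual{\phi_u}{z}^2\le C\EE(u)\|z\|_{L^2}\|z\|_{H^1},\\
\dual{\mu}{z}^2\le C\,\Gamma(\mu)\|z\|_{L^2}\|z\|_{H^1}.
\end{gather*}
The sublevel sets of $\Gamma$ are compact in $Y^\star$.
\item Let $0<t_k\to0$ and $\EE(u_k)=O(t_k^2)$. Then $(\phi_{u_k}/t_k)$ is relatively compact in $Y^\star$. If it converges to $\mu$, then $\liminf_k2\EE(u_k)/t_k^2\ge\Gamma(\mu)$.
\item Let $\Gamma(\mu)<\infty$ and $t_k\searrow0$. There are controls $u_k$ with $\phi_{u_k}/t_k\to\mu$ in $Y^\star$ and $2\EE(u_k)/t_k^2\to\Gamma(\mu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The definition of $e_0$ gives
\begin{equation}\label{eq:young}
\dual{\phi_u/t}{z}\le\EE(u)/t^2+I_t(z).
\end{equation}
We insert \eqref{eq:It} and optimize over multiples of $z$ to get the estimates for $\phi_u$. The estimate for $\mu$ follows in the same way. By Rellich's theorem, functionals with a common bound $\dual{\mu}{z}^2\le C\|z\|_{L^2}\|z\|_{H^1}$ tend to zero uniformly along each weak null sequence of $Y$. They therefore form a relatively compact set. Together with the lower semicontinuity of $\Gamma$ and a passage to the limit in \eqref{eq:young}, this proves (i) and (ii).

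For (iii), let $\mathcal C$ be the closure in $Y^\star\times\R$ of $\{(\phi_u,s): u\text{ a control},\ s\ge\EE(u)\}$. This set is convex. Indeed, given controls $u,\tilde u$ and $\tau\in(0,1)$, choose sets $A_i$ with $\chi_{A_i}\wstar\tau$. Put $u_i=u$ on $A_i$ and $u_i=\tilde u$ elsewhere. Then $\EE(u_i)$ and $\phi_{u_i}$ converge to the corresponding convex combinations, the latter weakly in $L^2$ and hence strongly in $Y^\star$.

The maximum defining $e_0$ is a supremum over any countable set of points $u$ for which the pairs $(u,g(u))$ are dense in the graph of $g$. Controls with finitely many values thus give $\sup_u(\dual{\phi_u}{z}-\EE(u))=I_1(z)$. By the Fenchel--Moreau theorem, $\mathcal C$ is the epigraph of $I_1^\star$.

Lemmas~\ref{lem:dual} and~\ref{lem:It} provide $\mu_k\rightharpoonup\mu$ with $t_k^{-2}I_1^\star(t_k\mu_k)=I_{t_k}^\star(\mu_k)\to\frac12\Gamma(\mu)$. For large $k$, choose controls with
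\[
\|\phi_{u_k}-t_k\mu_k\|_{Y^\star}\le t_k^2,\qquad\EE(u_k)\le I_1^\star(t_k\mu_k)+t_k^3 .
\]
In view of (ii), they have the required properties.
\end{proof}

\subsection{The second variation}

For $\mu\in Y^\star$, let $v_\mu:=\LL^{-1}\mu^2$ be the linearized state. We define
\begin{equation}\label{eq:S}
\SV(\mu):=\Gamma(\mu)-R(\mu),
\qquad
R(\mu):=2\dual{\mu^1}{v_\mu}+\int_\Omega\bar H_{yy}[v_\mu,v_\mu]\dd\lambda .
\end{equation}

\begin{lemma}\label{lem:expansion}\leavevmode
\begin{enumerate}
\item If $\EE(u_k)\to0$, then for large $k$ there are feasible pairs $(y_k,u_k)$ with $y_k\to\bar y$ in $L^\infty$.
\item Let $(y_k,u_k)$ be feasible with $y_k\to\bar y$ in $L^\infty$. Then
\[
\Phi(y_k,u_k)-\Phi(\bar y,\bar u)-\EE(u_k)\to0 ,
\]
and $\|y_k-\bar y\|_{H^1}^2\le C\EE(u_k)$ for some $C$ and all large $k$.
\item If, in addition, $0<t_k\to0$, $\EE(u_k)=O(t_k^2)$ and $\phi_{u_k}/t_k\to\mu$ in $Y^\star$, then
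\[
\frac{y_k-\bar y}{t_k}\to v_\mu\ \text{ in }H_0^1,
\qquad
\frac{\Phi(y_k,u_k)-\Phi(\bar y,\bar u)-\EE(u_k)}{t_k^2/2}\to-R(\mu).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $p>\max\{d,2\}$. Then $\LL^{-1}$ is bounded from $L^p$ to $W^{2,p}\subset L^\infty$. By \eqref{eq:inmeasure} and dominated convergence, the map
\[
v\mapsto\LL^{-1}\bigl(f(\cdot,\bar y+v,u_k)-\bar f-\bar f_yv\bigr)
\]
is $\frac12$-Lipschitz on a fixed small ball of $L^\infty$ for large $k$. Its value at $0$ tends to zero. The contraction principle gives the claim.

(ii) and (iii). Testing the state equation with $\bar\varphi$ shows that, for feasible pairs,
\[
\Phi(y,u)=\int_\Omega Dy:D\bar\varphi-H(x,y,\bar\varphi,u)\dd\lambda .
\]
Put $v_k=y_k-\bar y$. The adjoint equation and Taylor's formula in $y$ give
\begin{gather}
\Phi(y_k,u_k)-\Phi(\bar y,\bar u)=\EE(u_k)-\int_\Omega\phi_{u_k}^1\cdot v_k+\tfrac12T_k[v_k,v_k]\dd\lambda,\label{eq:exp1}\\
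(\LL-B_k)v_k=\phi_{u_k}^2,\label{eq:exp2}
\end{gather}
with the uniformly bounded coefficients
\[
T_k=2\int_0^1(1-s)H_{yy}(\cdot,\bar y+sv_k,\bar\varphi,u_k)\dd s,
\qquad
B_k=\int_0^1f_y(\cdot,\bar y+sv_k,u_k)\dd s-\bar f_y .
\]
The first claim in (ii) follows from \eqref{eq:exp1}.

If $\EE(u_k)\to0$, then $T_k\to\bar H_{yy}$ and $B_k\to0$ in measure, hence in every $L^p$ with $p<\infty$. In particular, $B_k\to0$ as operators from $H_0^1$ to $H^{-1}$. Now \eqref{eq:exp2} and Lemma~\ref{lem:excess}(i) yield $\|v_k\|_{H^1}^2\le C\EE(u_k)$ for large $k$. The general case reduces to this one: $v_k$ is bounded in $H^1$, so a subsequence violating the estimate would satisfy $\EE(u_k)\to0$.

For (iii), divide \eqref{eq:exp2} by $t_k$ and \eqref{eq:exp1} by $t_k^2/2$, and pass to the limit.
\end{proof}

\subsection{The Jacobi system}

We call $\Lambda\in\R$ a \emph{Jacobi eigenvalue} if there is $(v,\psi)\in Y$ with $v\ne0$ and
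\begin{equation}\label{eq:jacobi}
\bigl(\LL^\star\psi-\bar H_{yy}v-\Lambda v,\ \LL v\bigr)\in\tfrac12\partial Q(v,\psi).
\end{equation}
If $h''(\bar w;\cdot)$ is a quadratic form a.e., this is the linear system
\[
\begin{pmatrix}-\Delta\psi\\-\Delta v\end{pmatrix}
=\Bigl(\nabla^2_{(y,\varphi)}\bigl(\max_uH\bigr)(\bar w)\,\lambda
+\frac{\eta'\otimes\eta'}{|D\bar w^\top\eta|}|D^s\bar p|\Bigr)
\begin{pmatrix}v\\\psi\end{pmatrix}
+\begin{pmatrix}\Lambda v\\0\end{pmatrix},
\]
where $\eta'$ consists of the last $2n$ components of $\eta$. On a switching surface, the singular coefficient acts as a transmission condition.

\begin{lemma}\label{lem:jacobi}
Let $\Lambda_1:=\inf\{\SV(\mu):\|v_\mu\|_{L^2}=1\}$. If $\Lambda_1<\infty$, the infimum is attained and $\Lambda_1$ is the smallest Jacobi eigenvalue. If $\Lambda_1=\infty$, there is no Jacobi eigenvalue.
\end{lemma}
\begin{proof}
Let \eqref{eq:jacobi} hold, and call its left-hand side $\mu$. Then $v_\mu=v$. As $Q$ is convex and positively $2$-homogeneous,
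\[
\Gamma(\mu)=\dual{\mu}{(v,\psi)}=\dual{\mu^1}{v}+\dual{\LL^\star\psi}{v}=R(\mu)+\Lambda\|v\|_{L^2}^2 .
\]
Hence $\Lambda\ge\Lambda_1$.

Now let $\Lambda_1<\infty$. If $\|v_\mu\|_{L^2}=1$, Lemma~\ref{lem:excess}(i) gives first $\|v_\mu\|_{H^1}\le C\,\Gamma(\mu)^{1/2}$ and then $|R(\mu)|\le C\,\Gamma(\mu)^{3/4}+C$. So a minimizing sequence stays in a sublevel set of $\Gamma$. By compactness there is a minimizer $\mu$.

We have $\SV(\tilde\mu)\ge\Lambda_1\|v_{\tilde\mu}\|_{L^2}^2$ for all $\tilde\mu$. This follows from homogeneity if $v_{\tilde\mu}\ne0$, and from $\SV(\tilde\mu)=\Gamma(\tilde\mu)$ otherwise. Equality holds at $\mu$, so Fermat's rule gives
\[
(v_\mu,\psi)\in\tfrac12\partial\Gamma(\mu),
\qquad\text{where}\quad
\LL^\star\psi=\mu^1+\bar H_{yy}v_\mu+\Lambda_1v_\mu .
\]
By conjugacy, this is \eqref{eq:jacobi} with $\Lambda=\Lambda_1$.
\end{proof}

\subsection{The main theorem}

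We say that an inequality holds \emph{strongly locally} if, for some $\eps>0$, it holds for all feasible pairs with $\|y-\bar y\|_{L^\infty}\le\eps$. It holds \emph{locally} if it is required only for those pairs that also satisfy $\int_\Omega\operatorname{dist}(u,\bar u)\dd\lambda\le\eps$. We abbreviate $\bar\Phi=\Phi(\bar y,\bar u)$.

\begin{theorem}[no-gap second-order conditions]\label{thm:main}
Let Assumptions~\ref{asm:data} and~\ref{asm:ext} hold. If $\Phi(y,u)\ge\bar\Phi$ locally, then $\SV\ge0$ on $Y^\star$. Moreover, the following statements are equivalent.
\begin{enumerate}
\item $\SV(\mu)>0$ for all $\mu\in Y^\star\setminus\{0\}$.
\item There is no Jacobi eigenvalue $\Lambda\le0$.
\item For some $c,C>0$, we have $c\,\EE(u)\le\Phi(y,u)-\bar\Phi\le C\,\EE(u)$ strongly locally.
\item For some $c>0$, we have $\Phi(y,u)\ge\bar\Phi+c\bigl(\|\phi_u\|_{L^1}^2+\|y-\bar y\|_{H^1}^2\bigr)$ strongly locally.
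\item For some $c>0$, we have $\Phi(y,u)\ge\bar\Phi+c\min\bigl\{\|\phi_u\|_{L^1}^2,\|y-\bar y\|_{L^2}^2\bigr\}$ locally.
\end{enumerate}
Whether or not they hold, the exact growth constant is
\begin{equation}\label{eq:constant}
\liminf\frac{\Phi(y,u)-\bar\Phi}{\frac12\|y-\bar y\|_{L^2}^2}=\Lambda_1,
\end{equation}
where the lower limit is taken over feasible pairs with $0<\|y-\bar y\|_{L^\infty}\to0$.
\end{theorem}
\begin{proof}
\emph{Necessity.}
Let $\Gamma(\mu)<\infty$ and $t_k\searrow0$. Take $u_k$ from Lemma~\ref{lem:excess}(iii) and $y_k$ from Lemma~\ref{lem:expansion}(i). Then $u_k\to\bar u$ in measure, $y_k\to\bar y$ uniformly, and Lemma~\ref{lem:expansion}(iii) gives
\[
\frac{\Phi(y_k,u_k)-\bar\Phi}{t_k^2/2}\to\SV(\mu),
\qquad
\frac{y_k-\bar y}{t_k}\to v_\mu,
\qquad
\frac{\phi_{u_k}}{t_k}\to\mu .
\]
This proves the first assertion and ``$\le$'' in \eqref{eq:constant}.

It also proves (v)$\Rightarrow$(i). If $v_\mu\ne0$, both $\|\phi_{u_k}\|_{L^1}/t_k$ and $\|y_k-\bar y\|_{L^2}/t_k$ stay away from zero, so (v) gives $\SV(\mu)>0$. If $v_\mu=0$ and $\mu\ne0$, then $\SV(\mu)=\Gamma(\mu)>0$ by Lemma~\ref{lem:excess}(i). This last observation and Lemma~\ref{lem:jacobi} show that (i) and (ii) are both equivalent to $\Lambda_1>0$.

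\emph{Sufficiency.}
Let $(y_k,u_k)$ be feasible pairs, different from $(\bar y,\bar u)$, with $y_k\to\bar y$ uniformly. By Lemma~\ref{lem:expansion}(ii), $\EE(u_k)>0$ for large $k$. Put
\[
\varrho_k:=\frac{\Phi(y_k,u_k)-\bar\Phi}{\EE(u_k)} .
\]
After passing to a subsequence, one of two cases occurs.
\begin{enumerate}[label=(\alph*)]
\item $\EE(u_k)$ stays away from zero. Then $\varrho_k\to1$ by Lemma~\ref{lem:expansion}(ii).
\item $t_k:=(2\EE(u_k))^{1/2}\to0$. By Lemma~\ref{lem:excess}(ii) we may assume $\phi_{u_k}/t_k\to\mu$ with $\Gamma(\mu)\le1$. Then $\varrho_k\to1-R(\mu)\ge\SV(\mu)$.
\end{enumerate}
Under (i), the limit of $\varrho_k$ lies in $(0,\infty)$ in both cases, since $R(0)=0$. The original sequence was arbitrary, so (iii) follows. Lemmas~\ref{lem:excess}(i) and~\ref{lem:expansion}(ii) give (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(v) is trivial.

Finally, consider the quotient in \eqref{eq:constant} along such a subsequence. It tends to $+\infty$ in case (a), and in case (b) with $v_\mu=0$. Otherwise it tends to $(1-R(\mu))/\|v_\mu\|_{L^2}^2\ge\Lambda_1$. This proves ``$\ge$'' in \eqref{eq:constant}.
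\end{proof}

\section{Applications}\label{sec:app}

\subsection{Application to vector-valued additive controls}

Let $U\subset\R^n$ be compact, $f_1=u$ and $L_1=0$. Then $h=j(\varphi)$ with $j(p)=\max_{u\in U}(p\cdot u-g(u))$. By Lemma~\ref{lem:chain}, Assumption~\ref{asm:ext}(i) holds if $\bar\varphi$ is transversal to $j$ on $\bar\Omega$, and (iii) is then automatic. We have $\phi_u=(0,u-\bar u)$, and $\Gamma(\mu)$ is finite only if $\mu^1=0$. In that case
\[
\SV(\mu)=G''(\bar u,\bar\varphi;\mu^2)-\int_\Omega\bar H_{yy}[v_\mu,v_\mu]\dd\lambda ,
\]
where $G''$ is given by \eqref{eq:G} for the convex integrand $j^\star$.

For $n=1$, bounded data and $C^{1,1}$ domains, this includes both problems of \cite[Section~5]{WW}, in every dimension. The $L^0$ cost need not be convexified.

As a vector-valued example, take $g(u)=\frac\alpha2|u|^2+\beta\chi_{\{u\ne0\}}$ on a closed ball $U$ around $0$ of radius $\gamma>\sqrt{2\beta/\alpha}$. Then $j$ is $C^{1,1}$ away from the sphere $|p|^2=2\alpha\beta$, and $j(p)=(|p|^2/(2\alpha)-\beta)_+$ near it. Transversality means $D\bar\varphi^\top\bar\varphi\ne0$ on $\Sigma=\{|\bar\varphi|^2=2\alpha\beta\}$. By \eqref{eq:jump}, the singular part of $Q(v,\psi)$ is
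\[
\frac1\alpha\int_\Sigma\frac{(\bar\varphi\cdot\psi)^2}{|D\bar\varphi^\top\bar\varphi|}\dd\HH^{d-1}.
\]

\subsection{Application to switching between finitely many modes}

Let $U=\{1,\dots,N\}$ with $g$ finite, so that each mode has its own nonlinearity and its own cost. Put $\sigma_i(x)=H_1(\bar w(x),i)$. Assume that, at each $x\in\bar\Omega$, the gradients of the maximal $\sigma_i$ are affinely independent. Assumption~\ref{asm:ext}(i) then holds by Example~\ref{ex:trans}(iii) and Lemma~\ref{lem:chain}.

The points of $\Omega$ with exactly two maximal modes form a $C^1$ hypersurface $\Sigma$. The junctions of three or more modes are $\HH^{d-1}$-null, so $D\bar p$ does not charge them. At all other points $h$ is $C^2$ near $\bar w(x)$. Thus Assumptions~\ref{asm:ext}(ii) and (iii) hold, and the first integral in \eqref{eq:Q} vanishes. Writing $[\,\cdot\,]$ for the difference between the two maximal modes, we obtain
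\[
Q(v,\psi)=\int_\Sigma\frac{([H_y]\cdot v+[f]\cdot\psi)^2}{|[\nabla\sigma]|}\dd\HH^{d-1}.
\]
If $\LL$ is injective, the statements of Theorem~\ref{thm:main} are therefore equivalent to
\begin{equation}\label{eq:modes}
\int_\Sigma|[\nabla\sigma]|\,\theta^2-2\theta\,[H_y]\cdot v\dd\HH^{d-1}-\int_\Omega\bar H_{yy}[v,v]\dd\lambda>0
\qquad\forall\theta\in L^2(\Sigma)\setminus\{0\},
\end{equation}
where $\LL v=\theta[f]\HH^{d-1}|_\Sigma$. This is the elliptic counterpart of the quadratic form for broken extremals in \cite{MO}. Junctions contribute no additional term.

\begin{example}
Let $\Omega$ be the unit ball in $\R^d$, $d\ge2$. Take $U=\{0,1\}$, $f=u$, $g=0$ and $L=(b-\frac y2)u$. For $r\in(0,1)$, let $\bar u=\chi_{B_r(0)}$, and let $b$ be the value of $\bar y$ on $\Sigma=\partial B_r(0)$. Then $\bar\varphi=\bar y/2$ and $\sigma_1-\sigma_0=\bar y-b$. Since $|\nabla\bar y|=r/d$ on $\Sigma$, this is a transversal extremal.

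The form in \eqref{eq:modes} equals $\int_\Sigma\frac rd\theta^2-\theta v\dd\HH^{d-1}$. If $\theta$ is a spherical harmonic of degree $l$, separation of variables gives
\[
v=\theta\,r\int_r^1s^{2l+d-3}\dd s\qquad\text{on }\Sigma .
\]
The factor is largest for $l=0$. Define $r_*=(2/d)^{1/(d-2)}$ for $d\ge3$ and $r_*=\exp(-1/2)$ for $d=2$. Then $\bar u$ is a strong local minimizer with quadratic growth if and only if $r>r_*$. For $r<r_*$ it is not a local minimizer.
\end{example}

\section{Conclusions and outlook}

At a transversal point, the curvature of a convex integral functional is determined by the pointwise second derivative and by the singular part of $D\bar u$. Applied to the maximized Hamiltonian, this gives a Weierstrass--Jacobi theory for discontinuous extremals of semilinear elliptic systems with arbitrary compact control sets. The first Jacobi eigenvalue is the exact growth constant in the state. When it is positive, the objective grows precisely like the Weierstrass excess.

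Transversality is a genuine restriction. It excludes singular arcs and degenerate switching points, and Example~\ref{ex:counter} shows that \eqref{eq:formula} can fail without it. Parabolic problems in which control and state are coupled are also left open, because the extremal $\bar w$ is then in general not $C^1$ in time.

\end{document}
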